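# A Discontinuous Threshold for Cointegrated Matrix Autoregression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a matrix-valued time series must be observed before a bilinear cointegrating relation leaves any trace in the data. For the basic Gaussian cointegrated matrix autoregression with large dimensions $d_1,d_2$, fixed ranks $r_1,r_2$ and adjustment speed $\kappa$, we find the critical sample size $T_*$, including its constant. Below $T_*$, a randomly oriented cointegrated system is indistinguishable from a random walk in total variation. Above $T_*$, a single test is consistent without knowing the ranks, the speed or the adjustment directions. We also obtain the limiting minimax risks for the row and column cointegration spaces, and show that they jump at $T_*$. The threshold depends on dimensions and ranks only through $d_1/r_2$ and $d_2/r_1$, so systems with more relations need shorter records. When both ratios equal $n$ and adjustment is slow, $T_*\approx17.26\,n/\kappa$, and the normalized risk falls there from $1$ to about $0.12$.

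## 1 Introduction

A collection of integrated series is cointegrated when some linear combination of them is stationary. The notion goes back to Engle and Granger (1987), and its likelihood theory to Johansen (1995). For matrix-valued series, Li and Xiao (2024) introduced the cointegrated matrix autoregression (CMAR), in which the stationary combination is a bilinear form $\beta_1'X_t\beta_2$. They studied estimation in fixed dimensions, and used the fitted form for pairs trading after a twelve-month formation period.

Recently, Hecq, Ricardo and Wilms (2025) selected the two ranks by information criteria. Lopetuso and Caporin (2026) proposed a model with separate row and column equilibria. For vector series of large dimension, Onatski and Wang (2018) found the limiting distribution of the sample canonical correlations. Bykhovskaya and Gorin (2022) constructed a test of no cointegration and simulated its power against a randomly oriented symmetric alternative. Bykhovskaya and Gorin (2023) bounded the power against a rank-one alternative from below. We know of no earlier work that locates the exact point at which bilinear cointegration becomes detectable.

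In this paper, we determine how long the formation period has to be. We compute the limit of the normalized log likelihood ratio and deduce the exact detection threshold and estimation risks. Two features of the answer come from the bilinear form. The transition is discontinuous, and the threshold decreases with the ranks. For the vector model with slow adjustment, the corresponding transition is continuous and does not depend on the rank.

Discontinuous transitions are known for a tensor observed in additive noise (Lesieur et al., 2017; Jagannath, Lopatto and Miolane, 2020). Positive Kronecker spikes in a covariance matrix (Ouyang and Yuan, 2023) also have an additive representation. Cointegration instead *removes* variance at low frequencies, so its spikes are negative and have no such representation. Perry et al. (2018) bounded detection thresholds for negative spikes by second moments.

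To obtain an exact formula, we use the adaptive interpolation method of Barbier and Macris (2019) and Barbier et al. (2019), adding one observation at a time in the spirit of Reeves and Pfister (2016). Each frequency of the series is exchanged for an additive observation of $\beta_2\otimes\beta_1$. The process ends at a rank-one matrix problem solved by Luneau, Macris and Barbier (2020).

Section 2 describes the model, and Section 3 the test and the estimators. The main results are in Section 4. Section 5 evaluates the threshold and returns to pairs trading, and Section 6 concludes. Additional theorems and all proofs are in the appendices.

**Notations.** We write $\|\cdot\|_F$ and $\|\cdot\|_s$ for the Frobenius and spectral norms, and KL for the Kullback–Leibler divergence. A *frame* is a matrix with orthonormal columns, and a *Haar frame* is a uniformly distributed one. We put $N=d_1+d_2$, $d=d_1d_2$ and $r=r_1r_2$. Constants $C$ do not depend on $N$ and may change between lines.

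## 2 The Model

### 2.1 Cointegrated MAR Models

We consider the basic model of Li and Xiao (2024),

$$\Delta X_t=A_1X_{t-1}A_2'+E_t,\qquad t=1,\dots,T,\qquad X_0=0,\tag{1}$$

where $X_t$ is $d_1\times d_2$ and the $\operatorname{vec}(E_t)$ are IID $\mathcal N(0,\Sigma_2\otimes\Sigma_1)$. The map $X_t\mapsto\Sigma_1^{-1/2}X_t\Sigma_2^{-1/2}$ preserves the form of (1). We therefore take $\Sigma_i=I$, and treat unknown $\Sigma_i$ in Corollary 2.

Write $A_i=\alpha_i\beta_i'$, where $\beta_i$ is a $d_i\times r_i$ frame. With $x_t=\operatorname{vec}(X_t)$, $\alpha=\alpha_2\otimes\alpha_1$ and $\beta=\beta_2\otimes\beta_1$, the model reads $\Delta x_t=\alpha\beta'x_{t-1}+\operatorname{vec}(E_t)$.

**Assumption 1.** $\beta'\alpha=-\kappa I_r$ for some $\kappa\in(0,1]$.

The entries of $\beta_1'X_t\beta_2$ are then independent AR(1) processes with coefficient $\phi=1-\kappa$. For $r_1=r_2=1$, the case used in pairs trading, the assumption says only that $0\le\phi<1$. We denote the law of the sample by $P_{\alpha,\beta}$, and the random walk law, for which $A_2\otimes A_1=0$, by $P_0$.

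### 2.2 Orthogonal Adjustment

We call the adjustment *orthogonal* if $\alpha=-\kappa\beta$, and then write $P_\beta$ for the law. Let $\bar P$ be the average of $P_\beta$ over independent Haar frames $\beta_1,\beta_2$. This is a bilinear version of the alternative simulated by Bykhovskaya and Gorin (2022). Theorem 3 shows that it determines the detection threshold for general adjustment as well.

## 3 Detection and Estimation

### 3.1 Mixture Likelihood Ratio Test

For $c\ge0$ and frames $b_1,b_2$, put $b=b_2\otimes b_1$, $y_t=b'x_t$ and

$$\ell(c,b)=\frac{c}{2T}\sum_{t=1}^T\|\Delta y_t\|^2-\Big\{\frac{c}{2T}\|y_T\|^2+\frac{c^2}{2T^2}\sum_{t=1}^T\|y_{t-1}\|^2\Big\}.\tag{2}$$

By summation by parts, this is the log likelihood ratio of $\Delta x_t=-(c/T)bb'x_{t-1}+\operatorname{vec}(E_t)$ against $P_0$.

Draw $c$ uniformly from $[0,N\log N]$, two ranks uniformly from $\{1,\dots,\lceil\log N\rceil\}$, and Haar frames $b_1,b_2$ of those ranks. Let $\Lambda$ be the average of $e^{\ell(c,b)}$ over this draw. Our test rejects $P_0$ when

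$$\log\Lambda>N^{3/4}.\tag{3}$$

### 3.2 Estimation of the Cointegration Spaces

We estimate the projection $\beta_i\beta_i'$ by its posterior mean $\hat M_i$ under $\bar P$. By rotational invariance, $\hat M_i$ has the same risk under every $P_\beta$. As a Bayes rule with constant risk, it attains the normalized minimax risk

$$\mathcal R_i=\inf_{\hat M}\ \sup_{\beta_1,\beta_2}\ r_i^{-1}\,\mathbb E_{P_\beta}\|\hat M-\beta_i\beta_i'\|_F^2 .$$

The estimator $\hat M=0$, which ignores the data, has normalized risk $1$.

## 4 Asymptotics

**Assumption 2.** The ranks are fixed. As $N\to\infty$, we have $d_i/N\to\delta_i>0$, $\kappa\to\kappa_0\in[0,1]$ and $\kappa T/N\to\tau\in(0,\infty)$.

Define $h(s)=-\frac12\{s+\log(1-s)\}$ for $s<1$. For $q\in[0,1]$, define

$$g_\kappa(q)=\frac{q}{2(2-\kappa)}-\frac1\kappa\log\frac{\kappa\sqrt{1-q}+\sqrt{4q+(1-q)(2-\kappa)^2}}{2}.$$

Its limit as $\kappa\to0$ is $g_0(q)=\frac14(1-\sqrt{1-q})^2$. Write $g=g_{\kappa_0}$. For $(q_1,q_2)\in[0,1)^2$, let

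$$\Phi(q_1,q_2)=\tau\,r\,g(q_1q_2)-r_1\delta_1h(q_1)-r_2\delta_2h(q_2).$$

The maximum of $\Phi$ is positive exactly when $\tau$ exceeds

$$\tau_*=\inf_{0<q_1,q_2<1}\frac{(\delta_1/r_2)\,h(q_1)+(\delta_2/r_1)\,h(q_2)}{g(q_1q_2)}.\tag{4}$$

The critical sample size is $T_*=\tau_*N/\kappa$. Assumptions 1 and 2 are in force throughout this section.

### 4.1 Asymptotics for the likelihood ratio

Let $S$ be the $T\times T$ lag matrix and $L=(I-S)(I-\phi S)^{-1}$. The increments of each entry of $\beta'x_t$ have covariance $K=LL'$. Let $1-s_j$ be the eigenvalues of $K$, let $o_j$ be orthonormal eigenvectors, and put $z_j=\sum_to_{jt}\Delta x_t$. The $z_j$ are equivalent to the sample. They are independent under both $P_0$ and $P_\beta$, with

$$z_j\sim\mathcal N(0,I)\ \text{ under }P_0,\qquad z_j\sim\mathcal N(0,I-s_j\beta\beta')\ \text{ under }P_\beta .$$

**Lemma 1.** *For $0<\eta<1/2$, let $J_\eta=\{j:|s_j|\ge\eta,\ s_j\le1-\eta\}$.*

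*(a) For all $T$ and $\kappa$, we have $-3\le s_j<1$ and $\sum_j|s_j|\le6\kappa T$.*

*(b) $N^{-1}\sum_jh(qs_j)\to\tau g(q)$, uniformly in $q\in[0,1]$.*

*(c) $\lim_{\eta\to0}\limsup_NN^{-1}\sum_{j\notin J_\eta}h(s_j)=0$.*

*(d) $\liminf_NN^{-1}\#\{j:\eta/2\le s_j\le\eta\}>0$.*

**Theorem 1.** *Under $\bar P$, and under every $P_\beta$,*

$$\frac1N\log\frac{d\bar P}{dP_0}\longrightarrow\max\Phi\quad\text{in }L^1 .$$

*In particular, $N^{-1}\mathrm{KL}(\bar P\,\|\,P_0)\to\max\Phi$.*

The proofs are in Appendix B. The function $\Phi/r$ involves dimensions and ranks only through $\delta_1/r_2$ and $\delta_2/r_1$. To first order, the system therefore has the divergence of $r_1r_2$ independent rank-one systems of size $(d_1/r_2)\times(d_2/r_1)$. This reflects the fact that each column of $\beta_1$ enters $r_2$ relations, and each column of $\beta_2$ enters $r_1$.

### 4.2 Asymptotics for the estimators

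**Theorem 2.** *If $\Phi$ has a unique maximizer $(q_1^*,q_2^*)$, then*

$$\mathcal R_i\longrightarrow1-(q_i^*)^2,\qquad i=1,2 .$$

**Corollary 1.** *We have $0<\tau_*<\infty$. If $\tau<\tau_*$, the origin is the unique maximizer, so $\mathcal R_i\to1$. The maximizer is also unique for all but countably many $\tau>\tau_*$. There is a $c_0>0$ such that, for every $\tau>\tau_*$, every maximizer satisfies $q_1^*q_2^*\ge c_0$.*

Thus the row and column spaces become estimable at the same moment, and both risks jump.

### 4.3 Asymptotics for the test

**Theorem 3.** *(a) If $\tau<\tau_*$, then $\|\bar P-P_0\|_{TV}\to0$. Hence, for any test, the smallest power over the laws $P_\beta$ exceeds the size by at most $o(1)$.*

*(b) The test (3) has size at most $\exp(-N^{3/4})$. If $\tau>\tau_*$, then for every fixed $C$ its power tends to one, uniformly over all $P_{\alpha,\beta}$ with $\|\alpha\|_s\le\kappa N^C$.*

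The threshold is unchanged when the covariance is unknown. From the original data, compute

$$\hat\Sigma_1=\frac1{Td_2}\sum_t\Delta X_t\Delta X_t',\qquad\hat\Sigma_2=\frac1{Td_1}\sum_t\Delta X_t'\hat\Sigma_1^{-1}\Delta X_t .$$

**Corollary 2.** *Suppose the eigenvalues of $\Sigma_1,\Sigma_2$ are bounded away from $0$ and $\infty$. Apply (3) to $\hat\Sigma_1^{-1/2}X_t\hat\Sigma_2^{-1/2}$. The size tends to zero. If $\tau>\tau_*$, the power tends to one uniformly over $\|\alpha\|_s\le C\kappa$.*

## 5 Numerical Results

### 5.1 The Threshold

Suppose $d_1/r_2=d_2/r_1=n$. The optimum in (4) then has $q_1=q_2=q$, and $\kappa T_*/n=\min_q2h(q)/g(q^2)$. The table gives rounded numerical values for this one-dimensional problem.

| $\kappa_0$ | $\kappa T_*/n$ | minimizing $q$ | risk below $T_*$ | risk just above $T_*$ |
|---|---|---|---|---|
| 0 | 17.26 | 0.94 | 1 | 0.12 |
| 0.5 | 9.76 | 0.85 | 1 | 0.28 |
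| 1 | 4.50 | 0.73 | 1 | 0.46 |

### 5.2 Pairs Trading

The cumulative profit of any trading rule, including one that re-estimates on a rolling window, is a function of the sample. By Theorem 3(a), below the threshold its distribution under a randomly oriented equilibrium is asymptotically the same as under a random walk.

With slow adjustment, the half-life of the spread is about $(\log2)/\kappa$. A rank-one $n\times n$ system then needs about $25n$ half-lives. For the $5\times5$ portfolios of Li and Xiao (2024), this would be 125 half-lives. The figure is only indicative, since $n=5$ is small and their fitted model includes a lag and a constant.

## 6 Conclusions

Bilinear cointegration becomes detectable and estimable at one explicit sample size, proportional to $n/\kappa$ in the balanced case. Higher ranks lower this threshold, although they add parameters.

Our results assume Gaussian errors, fixed ranks and a common adjustment speed. They do not cover lagged differences or a constant term. The procedures of Section 3 require high-dimensional integration, and we give no efficient algorithm for them. Theorem 5 suggests that none exists, since polynomial statistics of bounded degree need $\kappa T$ of order $d_1d_2$.

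## Appendix A. Additional Theorems

### A.1 Asymptotics for the vector model

The following benchmark shows what happens without the Kronecker restriction.

**Theorem 4.** *Let $\beta$ be a Haar $d\times r$ frame with $r$ fixed, and let $d\to\infty$, $\kappa\to\kappa_0$ and $\kappa T/d\to\tau\in(0,\infty)$. Then $d^{-1}\mathrm{KL}(\bar P\|P_0)\to r\max_q\{\tau g(q)-h(q)\}$. If $\kappa_0=0$, the maximizer is $0$ for $\tau\le4$ and $1-4/(\tau-2)^2$ for $\tau>4$.*

### A.2 Computational limits

Here the ranks are fixed and $d\to\infty$, but Assumption 2 is not imposed.

**Theorem 5.** *(a) If $D(\kappa T+D)=o(d_1d_2)$, then, uniformly over polynomials $f$ of degree at most $D$ in the sample,*

$$|\mathbb E_{\bar P}f-\mathbb E_{P_0}f|\le o(1)\,(\operatorname{Var}_{P_0}f)^{1/2}.$$

*(b) If $\kappa T/(d_1d_2)\to\infty$, the test that rejects when $\lambda_{\min}(\sum_tx_tx_t')<T^2/(400d)$ has size tending to zero and power tending to one under Assumption 1.*

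The test in (b) is an eigenanalysis in the spirit of Zhang, Robinson and Yao (2019), and it ignores the matrix structure. Part (a) concerns polynomials only. It is evidence of hardness for other algorithms, not a proof of it.

## Appendix B. Proof of the Theorems

### B.1 Proof of Lemma 1

(a) The matrix $L$ is triangular Toeplitz with unit diagonal. Hence $s_j<1$ and $\sum_js_j=T-\|L\|_F^2\le0$. Also $\|L\|_s\le\sup_{|z|=1}|1-z|/|1-\phi z|=2/(2-\kappa)$, which gives $s_j\ge-3\kappa$. These facts imply (a).

(b) We have $2\sum_jh(qs_j)=q(\operatorname{tr}K-T)-\log\det\{(1-q)I+qK\}$. From $L=I-\kappa\sum_{m\ge1}\phi^{m-1}S^m$ we obtain $\operatorname{tr}K-T=\kappa T/(2-\kappa)+O(1)$.

Put $H_\phi=(I-\phi S)(I-\phi S)'$. The determinant equals that of the tridiagonal matrix $(1-q)H_\phi+qH_1$. Its leading minors satisfy $D_0=D_1=1$ and $D_t=aD_{t-1}-b^2D_{t-2}$, where $a=1+q+(1-q)\phi^2$ and $b=q+(1-q)\phi$. For $q<1$, it follows that

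$$D_T=w\mu_+^T+(1-w)\mu_-^T,\qquad\mu_\pm=\tfrac14\big(\sqrt{a+2b}\pm\sqrt{a-2b}\big)^2,\qquad w=\frac{1-\mu_-}{\mu_+-\mu_-}.$$

Here $a-2b=(1-q)\kappa^2$ and $a+2b=4q+(1-q)(2-\kappa)^2$. Since $1-a+b^2\le0$, we have $w\le1$. Since $1-\mu_-\ge1-b=(1-q)\kappa$ and $\mu_+-\mu_-\le2\kappa\sqrt{1-q}$, we have $w\ge\sqrt{1-q}/2$.

Thus $\log D_T=T\log\mu_++O(1)$. This also holds at $q=1$, where $D_T=\mu_+=1$. We obtain pointwise convergence. It is uniform because the functions are nondecreasing in $q$ and $g$ is continuous.

(c) The terms with $|s_j|<\eta$ contribute at most $6\eta\kappa T$, since $h(s)\le s^2$ for $|s|\le1/2$. Fix $q<1$. For small $\eta$, every $s>1-\eta$ satisfies $h(s)\le2\{h(s)-h(qs)\}$. By (b), these terms contribute at most $2N\tau\{g(1)-g(q)\}+o(N)$. Let $\eta\to0$ and then $q\to1$.

(d) The eigenvalues of $H_1$ are

$$\lambda_j=4\sin^2\frac{(2j-1)\pi}{4T+2},\qquad j=1,\dots,T,\tag{5}$$

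and $H_\phi-\phi H_1-\kappa^2I$ has rank at most one. For $0<s<1$, counting the negative eigenvalues of $H_1-(1-s)H_\phi$ gives

$$\#\{j:s_j>s\}=\frac{2T}\pi\arcsin\Big(\frac\kappa2\sqrt{\frac{1-s}{\kappa+\phi s}}\Big)+O(1).$$

Subtract the values at $\eta/2$ and $\eta$, and use $\arcsin'\ge1$. ∎

### B.2 Proof of Theorem 1

We first introduce an auxiliary observation and prove four lemmas. Expectations are taken with $\beta_1,\beta_2$ Haar.

Let $\xi$ be one of $\beta,\beta_1,\beta_2$, and let $\rho$ be its number of columns. Put $Y_\gamma=\gamma\xi+B_\gamma$, where $B$ is an independent matrix Brownian motion. For $J\subseteq\{1,\dots,T\}$, let $\mathcal D$ consist of $(z_j)_{j\in J}$ and $(Y_t)_{t\le\gamma}$. Let $Z_J(\gamma)$ be the likelihood ratio of $\mathcal D$ against pure noise, and put

$$F_J(\gamma)=\mathbb E\log Z_J(\gamma),\qquad m=\mathbb E[\xi\mid\mathcal D].$$

Let $\tilde\xi$ be a draw from the posterior. Given $\mathcal D$, the matrices $\xi$ and $\tilde\xi$ are IID.

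Multiplying $\beta_i$ on the right by an orthogonal matrix $O_i$ changes neither the prior nor the law of the $z_j$. Hence $\mathbb E\,m'm$ commutes with every $O_2\otimes O_1$ when $\xi=\beta$, and with every $O_i$ when $\xi=\beta_i$. These matrices span all $\rho\times\rho$ matrices, so

$$\mathbb E\,m'm=Q_J(\gamma)I_\rho\quad\text{for some }Q_J(\gamma)\in[0,1].$$

We use the standard Gaussian channel identities (Guo, Shamai and Verdú, 2005; El Alaoui and Montanari, 2022)

$$F_J'=\tfrac\rho2Q_J,\qquad\rho\,Q_J'=\mathbb E\|\operatorname{Cov}(\operatorname{vec}\xi\mid\mathcal D)\|_F^2 .\tag{6}$$

For $J'\subseteq J$, the chain rule and convexity of KL give

$$0\le F_J(\gamma)-F_{J'}(\gamma)\le r\sum_{j\in J\setminus J'}h(s_j).\tag{7}$$

**Lemma 2.** *Fix $C_0$. Then $\mathbb E|\log Z_J(\gamma)-F_J(\gamma)|=o(N)$, uniformly in $J$ and $\gamma\le C_0N$. The same concentration holds, uniformly, if $Y_te$ is also observed for $\gamma\le t\le\gamma+u$, where $u\le N$ and $e$ is a nonrandom unit vector.*

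*Proof.* First let $J\subseteq J_\eta$, so that $|J|\le6\kappa T/\eta$. By rotational invariance, the law of $\log Z_J$ given $(\beta_1,\beta_2)$ does not depend on $(\beta_1,\beta_2)$. We may therefore condition on the frames, which makes the data Gaussian.

The gradient of $\log Z_J$ in $z_j$ is $-s_j(1-s_j)^{-1}\mathbb E[\beta\beta'z_j\mid\mathcal D]$. By Jensen's inequality, its mean square is at most $rs_j^2/(1-s_j)\le9r/\eta$. The gradients in $Y_\gamma$ and $(Y_{\gamma+u}-Y_\gamma)e$ are posterior means, so they are bounded. The Gaussian Poincaré inequality gives a variance of at most $C_\eta N$.

For general $J$, put $U=\log Z_J-\log Z_{J\cap J_\eta}$. Since $\mathbb Ee^{-U}=1$, we have $\mathbb E|U|\le\mathbb EU+2$. Now use (7), which also holds with the extra observation, and Lemma 1(c). ∎

The next lemma is a form of overlap concentration; compare Barbier (2021). Define

$$\omega_J(\gamma)=\mathbb E\|\xi'\tilde\xi-Q_J(\gamma)I\|_F^2 .$$

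**Lemma 3.** *Fix $C_0$. There is a sequence $w_N\to\infty$ with $w_N=o(N)$ such that $\int\omega_J\,d\nu\to0$, uniformly in $J$ and in probability measures $\nu$ on $[0,C_0N]$ with density at most $1/w_N$.*

*Proof.* We drop the subscript $J$. Let $m_a$ and $\Gamma_a$ be the posterior mean and covariance of column $a$ of $\xi$. Given $\mathcal D$, the $(a,b)$ entry of $\xi'\tilde\xi$ has mean $m_a'm_b$ and variance

$$\operatorname{tr}(\Gamma_a\Gamma_b)+m_a'\Gamma_bm_a+m_b'\Gamma_am_b\le3\|\operatorname{Cov}(\operatorname{vec}\xi\mid\mathcal D)\|_F .$$

By (6), $\mathbb E\|\xi'\tilde\xi-m'm\|_F^2\le C\sqrt{Q'(\gamma)}$.

To control $m'm$, fix a unit vector $e$ and continue to observe only $Y_te$ on $[\gamma,\gamma+u]$. Let $\mu_t$ be the resulting posterior mean of $\xi e$. The log likelihood ratio increases by

$$\int_\gamma^{\gamma+u}\mu_t'\,d\bar B_t+\frac12\int_\gamma^{\gamma+u}\|\mu_t\|^2dt,$$

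where $\bar B$ is the innovation Brownian motion. Write the bound in Lemma 2 as $\varepsilon_NN$, with $N^{-1/2}\le\varepsilon_N\to0$. The stochastic integral has variance at most $u$. Hence $u^{-1}\int\|\mu_t\|^2dt$ is within $C\varepsilon_NN/u$ of its mean in $L^1$.

The process $\mu_t$ is a martingale starting at $me$, and observing all of $Y$ would be more informative. Therefore $\mathbb E\|\mu_t-me\|^2\le Q(\gamma+u)-Q(\gamma)$. It follows that

$$\mathbb E\big|\|me\|^2-Q(\gamma)\big|\le C\varepsilon_NN/u+4\sqrt{Q(\gamma+u)-Q(\gamma)}.$$

By polarization and boundedness, a constant multiple of the right side bounds $\mathbb E\|m'm-Q(\gamma)I\|_F^2$.

Finally, $\int_0^\infty Q'\le1$ and $\int_0^\infty\{Q(\gamma+u)-Q(\gamma)\}d\gamma\le u$. By Jensen's inequality,

$$\int\omega\,d\nu\le C\{w_N^{-1/2}+(u/w_N)^{1/2}+\varepsilon_NN/u\}.$$

Take $u=\varepsilon_N^{1/2}N$ and $w_N=\varepsilon_N^{1/4}N$. ∎

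In the rest of this subsection, $\xi=\beta$.

**Lemma 4.** *Let $j\in J_\eta\setminus J$. For every $\varepsilon>0$,*

$$\big|F_{J\cup\{j\}}(\gamma)-F_J(\gamma)-r\,h(s_jQ_J(\gamma))\big|\le\varepsilon+C_{\varepsilon,\eta}\,\omega_J(\gamma)^{1/4}.$$

*Proof.* Write $s=s_j$ and $\omega=\omega_J(\gamma)$. Densities and norms are taken with respect to the standard Gaussian measure, and $\operatorname{Ent}f=\int f\log f$. For a $d\times r$ matrix $b$ with $\|b\|_s\le1$, let $f_b$ be the density of $\mathcal N(0,I-sbb')$. By the chain rule,

$$F_{J\cup\{j\}}-F_J=\mathbb E\operatorname{Ent}\bar f,\qquad\bar f=\mathbb E[f_\beta\mid\mathcal D].\tag{8}$$

We compare $\bar f$ with $f_m$. For a function $\varphi$ on $\mathbb R^r$, put

$$(U_b\varphi)(z)=\mathbb E\,\varphi\big(b'z+(I-b'b)^{1/2}\zeta\big),\qquad\zeta\sim\mathcal N(0,I_r).$$

This is a conditional expectation, so it contracts every $L^p$ norm. If $\varphi_s$ is the density of $\mathcal N(0,(1-s)I_r)$, then $U_b\varphi_s=f_b$.

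For a polynomial $\varphi$, we have $\int U_b\varphi\,U_{\tilde b}\varphi=k(b'\tilde b)$. Here $k(R)=\mathbb E\varphi(\zeta)\varphi(\tilde\zeta)$ for standard Gaussian vectors with cross-covariance $R$, and $k$ is a polynomial in $R$. Thus

$$\mathbb E\big\|\mathbb E[U_\beta\varphi\mid\mathcal D]-U_m\varphi\big\|_2^2=\mathbb E\{k(\beta'\tilde\beta)-2k(\beta'm)+k(m'm)\}\le C_\varphi\sqrt\omega .$$

The inequality holds because each of the three arguments is a conditional expectation of $\beta'\tilde\beta$, and so lies within $\sqrt\omega$ of $Q_JI$ in $L^2$.

The family $\{\varphi_s:-3\le s\le1-\eta\}$ is compact in $L^{5/4}$, where polynomials are dense. Hence $\mathbb E\|\bar f-f_m\|_1\le\varepsilon'+C_{\varepsilon',\eta}\omega^{1/4}$ for every $\varepsilon'>0$. Both $\bar f$ and $f_m$ are bounded in $L^{5/4}$, and for $x,y\ge0$,

$$|x\log x-y\log y|\le C_\varepsilon|x-y|+\varepsilon(1+x^{5/4}+y^{5/4}).$$

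So $\mathbb E|\operatorname{Ent}\bar f-\operatorname{Ent}f_m|$ satisfies a bound of the stated form. Finally, $\operatorname{Ent}f_m=\operatorname{tr}h(s\,m'm)$, which differs from $rh(sQ_J)$ by at most $C_\eta\sqrt\omega$ in mean. ∎

Put $\mathcal H(q_1,q_2)=r_1d_1h(q_1)+r_2d_2h(q_2)$.

**Lemma 5.** *Uniformly in $\gamma\le C_0N$,*

$$F_\emptyset(\gamma)=\max_{q_1,q_2}\{r\gamma q_1q_2/2-\mathcal H(q_1,q_2)\}+o(N).$$

*Proof.* We use Theorem 2 of Luneau, Macris and Barbier (2020), in the following normalization. Let $v_1,v_2$ be independent uniform unit vectors of dimensions $n_i$, with $n_i/N\to a_i>0$. Let $Y=\sqrt{\theta N}\,v_1v_2'+G$, with $G$ standard Gaussian. Then

$$\mathbb E\|\mathbb E[v_1v_2'\mid Y]\|_F^2\to\bar q_1\bar q_2,\qquad\bar q_i=\frac{(\theta^2-a_1a_2)_+}{\theta(\theta+a_i)}.$$

The pair $(\bar q_1,\bar q_2)$ maximizes $\theta q_1q_2/2-a_1h(q_1)-a_2h(q_2)$. Indeed, the origin is a maximizer exactly when $\theta^2\le a_1a_2$, and otherwise this pair is the only positive stationary point. Integrating the first identity in (6) shows that the divergence of $Y$ from $G$, divided by $N$, tends to this maximum.

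The entries of $\beta_2\otimes\beta_1$ are those of the rank-one matrix $\operatorname{vec}(\beta_1)\operatorname{vec}(\beta_2)'$. Write $\beta_i=G_i(G_i'G_i)^{-1/2}$ with $G_i$ standard Gaussian, and put $\beta_i^\circ=\sqrt{r_i}\,G_i/\|G_i\|_F$. The cited result, with $n_i=r_id_i$ and $\theta N=r\gamma$, gives the formula for the signal $\beta^\circ=\beta_2^\circ\otimes\beta_1^\circ$. Moreover $\mathbb E\|\beta-\beta^\circ\|_F\to0$.

Now observe $\beta$ at strength $t\gamma$ and $\beta^\circ$ at strength $(1-t)\gamma$, with independent noises. The derivative of the divergence in $t$ is $\gamma/2$ times the difference of the mean squared norms of the two posterior means. Its absolute value is at most $\gamma\sqrt r\,\mathbb E\|\beta-\beta^\circ\|_F=o(N)$. Uniformity follows because both sides of the formula are $(r/2)$-Lipschitz in $\gamma$. ∎

*Proof of Theorem 1.* We show that, uniformly in $J$,

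$$F_J(0)=\max\Psi_J+o(N),\qquad\Psi_J(q_1,q_2)=r\sum_{j\in J}h(s_jq_1q_2)-\mathcal H(q_1,q_2).\tag{9}$$

The theorem then follows from Lemma 1(b), Lemma 2 and rotational invariance. By (7) and Lemma 1(c), it suffices to prove (9) for $J\subseteq J_\eta$ with $\eta$ fixed.

Relabel $J$ as $\{1,\dots,n\}$, where $n=O(N)$. Write $F_k$ and $Q_k$ for the quantities based on the first $k$ indices. The functions $h_k(q)=h(s_kq)$ are convex on $[0,1]$, with $0\le h_k'\le C_\eta$.

Let $\gamma_n$ be uniform on $[0,w_N]$, and define backwards

$$\hat q_k=Q_{k-1}(\gamma_k),\qquad\gamma_{k-1}=\gamma_k+2h_k'(p_k),$$

where either $p_k=\hat q_k$ for all $k$, or all $p_k$ equal one constant. In both cases $\gamma_k\mapsto\gamma_{k-1}$ is the identity plus a continuous nondecreasing function. Hence every $\gamma_k$ has density at most $1/w_N$. Also $\gamma_k\le C_0N$, for a constant $C_0$ that does not depend on the choice of $w_N\le N$.

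By Lemmas 3 and 4,

$$F_k(\gamma_k)-F_{k-1}(\gamma_k)=r\,h_k(\hat q_k)+o(1).$$

By (6),

$$F_{k-1}(\gamma_{k-1})-F_{k-1}(\gamma_k)=r\,h_k'(p_k)\hat q_k+o(1).$$

Both errors are in $L^1$ over $\gamma_n$ and are uniform in $k$. The second is at most $C\{Q_{k-1}(\gamma_k+C)-Q_{k-1}(\gamma_k)\}$, whose mean is $O(1/w_N)$.

Subtract the two equations and sum over $k$. Apply Lemma 5 at $\gamma_0=\gamma_n+2\sum_kh_k'(p_k)$, and use $\gamma_n=o(N)$. This gives

$$F_J(0)=\mathbb E\max_{q_1,q_2}\Big\{r\sum_k\big[h_k(\hat q_k)+h_k'(p_k)(q_1q_2-\hat q_k)\big]-\mathcal H(q_1,q_2)\Big\}+o(N).$$

If $p_k=\hat q_k$, convexity bounds each bracket above by $h_k(q_1q_2)$. This proves the upper bound in (9).

For the lower bound, let $(q_1,q_2)$ maximize $\Psi_J$ and take $p_k=q_1q_2$. At this pair, convexity bounds each bracket below by $h_k(q_1q_2)$. ∎

### B.3 Proof of Theorem 2 and Corollary 1

We record a Gaussian integral. For frames $b,\tilde b$ with $R=b'\tilde b$ and $|s|\,\|R\|_s<1$,

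$$\int f_bf_{\tilde b}=\det(I-s^2RR')^{-1/2}.\tag{10}$$

Let $z=(z_1,\dots,z_T)$, let $(\tilde\beta_1,\tilde\beta_2)$ be a posterior draw given $z$, and put $V_i=\|\beta_i'\tilde\beta_i\|_F^2/r_i\in[0,1]$. Then $\mathcal R_i=1-\mathbb EV_i$. We prove

$$V_i\le(q_i^*)^2+o_p(1),\qquad\liminf\mathbb E\,V_1V_2\ge(q_1^*q_2^*)^2 .\tag{11}$$

The coordinates of the maximizer are both zero or both positive. In either case (11) implies $V_i\to(q_i^*)^2$ in probability, which proves Theorem 2.

*Upper bound.* We take $i=1$ and compare with a model that has fewer rows. Let $k=\lfloor\varepsilon N\rfloor$ with $\varepsilon<\delta_1$. Given $\beta_1$, draw a uniform $k$-dimensional subspace orthogonal to $\beta_1$, independently of everything else. Let $W$ be the projection onto it. Marginally, $W$ is uniform.

Given $W$, the data consist of the model with $d_1-k$ rows and independent noise. The mutual information $I(W;z)$ is therefore the difference of the two divergences. By Theorem 1,

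$$I(W;z)=N\big[\max\{\Phi+\varepsilon r_1h(q_1)\}-\max\Phi\big]+o(N)\le k\,r_1h(q_1^\varepsilon)+o(N),\tag{12}$$

where $q^\varepsilon$ maximizes the perturbed function. By uniqueness, $q^\varepsilon\to q^*$ as $\varepsilon\to0$.

Add the auxiliary observation with $\xi=\beta_1$. By Lemma 3, we can choose $\gamma\le w_N$ with $\omega(\gamma)\to0$. Then $I(W;\mathcal D)\le I(W;z)+r_1\gamma/2$, and the last term is $o(N)$.

Put $M=\mathbb E[\beta_1\beta_1'\mid\mathcal D]$ and $\Theta=M(I-M)^{-1}$. The inverse exists because the posterior has a positive density. We have $\mathbb E[W\mid\mathcal D]=k(I-M)/(d_1-r_1)$.

Let $G$ be a $d_1\times k$ standard Gaussian matrix, and let $W_0$ project onto its columns. Then $\mathbb E[GG'\mid W_0]=d_1W_0$. For fixed $\Theta$, Jensen's inequality gives

$$\mathbb E\,e^{-d_1\operatorname{tr}(W_0\Theta)/2}\le\det(I+\Theta)^{-k/2}.$$

Apply the variational formula for KL, conditionally on $\mathcal D$, with the test function $-d_1\operatorname{tr}(W\Theta)/2$. Since $\operatorname{tr}M=r_1$, we obtain

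$$I(W;\mathcal D)\ge-\frac{kd_1r_1}{2(d_1-r_1)}-\frac k2\,\mathbb E\log\det(I-M)=k\,\mathbb E\operatorname{tr}h(M)-O(1).$$

As $M\succeq mm'$ and $h$ is increasing and convex on $[0,1)$, we have $\mathbb E\operatorname{tr}h(M)\ge r_1h(Q(\gamma))$. Comparing with (12) and letting $\varepsilon\to0$ gives $\limsup Q(\gamma)\le q_1^*$.

For every integer $l\ge1$,

$$r_1^l\,\mathbb EV_1^l=\mathbb E\big\|\mathbb E[(\beta_1\beta_1')^{\otimes l}\mid z]\big\|_F^2 .$$

Conditioning on $\mathcal D$ instead of $z$ can only increase the right side. Because $\omega(\gamma)\to0$, the increased value is $r_1^lQ(\gamma)^{2l}+o(1)$. Hence $\limsup\mathbb EV_1^l\le(q_1^*)^{2l}$ for all $l$. This proves the first part of (11), and the case $i=2$ is symmetric.

*Lower bound.* We compare with a model that has fewer frequencies. Fix a small $\eta$. For small $\varepsilon$, Lemma 1(d) allows us to delete $\lfloor\varepsilon N\rfloor$ indices with $s_j\in[\eta/2,\eta]$. Let $J$ be the remaining set and $\sigma=\sum_{j\notin J}s_j^2$, which is of order $N$.

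Restore the deleted indices one at a time, with $\gamma=0$. For $x\ge0$,

$$x\log x\le(x-1)+\tfrac12(x-1)^2+|x-1|^3 .$$

Also $\|\bar f-1\|_3\le\|f_\beta-1\|_3\le Cs_j$. By (8) and (10), each step adds at most $\frac14s_j^2\,\mathbb E\|\beta'\tilde\beta\|_F^2+Cs_j^3$ to the divergence. The expectation equals $\mathbb E\|\mathbb E[\beta\beta'\mid\mathcal D]\|_F^2$, so it is at most its full-sample value $r\,\mathbb EV_1V_2$. The total increase is thus at most $\frac14r\sigma(\mathbb EV_1V_2+C\eta)$.

On the other hand, let $(q_1^J,q_2^J)$ maximize $\Psi_J$. By (9) and the inequality $h(x)\ge x^2/4$ for $x\ge0$, the total increase is at least $\frac14r\sigma(q_1^Jq_2^J)^2+o(N)$.

Since $|\Psi_J-\Psi_{\{1,\dots,T\}}|\le C\varepsilon N$, we have $q^J\to q^*$ as $N\to\infty$ and then $\varepsilon\to0$. Letting $\eta\to0$ completes the proof of (11). ∎

*Proof of Corollary 1.* By Lemma 1, $g$ is convex and $C^{-1}q^2\le g(q)\le Cq^2$. In particular, $g$ is strictly increasing. The numerator in (4) is at least $C^{-1}q_1q_2$. Hence $0<\tau_*<\infty$, and $\Phi(q_1,q_2)>0$ forces $q_1q_2\ge1/(C\tau)$. If $\tau<\tau_*$, then $\Phi<0$ away from the origin.

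The function $\tau\mapsto\max\Phi$ is convex, and $rg(q_1^*q_2^*)$ is a subgradient for every maximizer. So $q_1^*q_2^*$ is nondecreasing in $\tau$, which gives the uniform bound $c_0$.

At every point of differentiability, all maximizers have the same product. The product determines the pair, because $x\mapsto h(e^x)$ is strictly convex. ∎

### B.4 Proof of Theorem 3 and Corollary 2

For independent Haar frames, each entry of $\beta_i'\tilde\beta_i$ is distributed as a coordinate of a uniform unit vector. Its $2k$-th moment is at most $(2k-1)!!/d_i^k\le(k/d_i)^k$. Writing $\mathbb E_\otimes$ for expectation over independent frames, Minkowski's inequality gives

$$\mathbb E_\otimes V_i^k\le(r_ik/d_i)^k.\tag{13}$$

*Proof of (a).* Let $Z=d\bar P/dP_0$. For a small fixed $\varepsilon$, let $\pi(z)$ be the conditional probability, given $z$, that $V_2\le\varepsilon$. By (11) and Corollary 1, $\mathbb E_{P_0}[Z\pi]\to1$. By Fubini's theorem, (10) and Lemma 1(a),

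$$\mathbb E_{P_0}[Z^2\pi]=\mathbb E_\otimes\Big[\mathbf 1_{\{V_2\le\varepsilon\}}\prod_j\det(I-s_j^2RR')^{-1/2}\Big]\le\mathbb E_\otimes\big[\mathbf 1_{\{V_2\le\varepsilon\}}e^{CNV_1V_2}\big],$$

where $R=\beta'\tilde\beta$ and $\|R\|_F^2=rV_1V_2$. Expanding the exponential and using (13), the right side is at most

$$1+\frac{r_2}{d_2}\sum_{k\ge1}\frac{(CN)^k}{k!}\Big(\frac{r_1k}{d_1}\Big)^k\varepsilon^{k-1}=1+O(1/N),$$

provided $\varepsilon$ is small enough. Since $\pi^2\le\pi$, we get $\mathbb E_{P_0}(Z\pi-1)^2\to0$. Also $\mathbb E_{P_0}[Z(1-\pi)]\to0$. Hence $\mathbb E_{P_0}|Z-1|\to0$. ∎

*Proof of (b).* The size bound follows from $\mathbb E_{P_0}\Lambda=1$ and Markov's inequality.

Under $P_{\alpha,\beta}$, let $\mathcal U_i$ be the orthogonal complement of the columns of $(I-\beta_i\beta_i')\alpha_i$, and let $\Pi_i$ project onto it. This space contains the columns of $\beta_i$ and has codimension at most $r_i$. Moreover

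$$(\Pi_2\otimes\Pi_1)\alpha=\beta\beta'\alpha=-\kappa\beta .$$

So $\Pi_1X_t\Pi_2$ follows the model with orthogonal adjustment on $\mathcal U_1,\mathcal U_2$. Let $\Lambda_{\mathcal U}$ be the average of $e^{\ell(\kappa T,b)}$ over Haar frames of ranks $r_1,r_2$ in these spaces. Theorem 1 gives $\log\Lambda_{\mathcal U}=N\max\Phi+o_p(N)$, uniformly in $(\alpha,\beta)$.

It remains to compare $\Lambda$ with $\Lambda_{\mathcal U}$. With $\zeta_t=\sum_{s\le t}\operatorname{vec}(E_s)$, summing (1) gives

$$x_t=\zeta_t+\kappa^{-1}\alpha\beta'(\zeta_t-x_t).$$

Since $\mathbb E\|\beta'x_t\|^2\le r\min(T,1/\kappa)$, both $\mathbb E\|\Delta x_t\|^2$ and $T^{-1}\mathbb E\|x_t\|^2$ are bounded by a power of $N$. By (2) and Markov's inequality, there is a $C_1$ such that, with probability tending to one, $\ell$ is $N^{C_1}$-Lipschitz in $(c,b_1,b_2)$ for $c\le N\log N$ and ranks $r_1,r_2$.

For a Haar frame $b_i$ in $\mathbb R^{d_i}$, put $\bar b_i=\Pi_ib_i(b_i'\Pi_ib_i)^{-1/2}$. By invariance, $\bar b_i$ is Haar in $\mathcal U_i$ and independent of $(I-\Pi_i)b_i$. Also $\|b_i-\bar b_i\|_F\le2\|(I-\Pi_i)b_i\|_F$.

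The event $\|(I-\Pi_i)b_i\|_F\le N^{-C_1}$ constrains at most $r_i^2$ coordinates. The representation $b_i=G_i(G_i'G_i)^{-1/2}$ shows that its probability is at least a negative power of $N$. The same is true of the event that the drawn ranks are correct and $|c-\kappa T|\le N^{-C_1}$.

Restricting the average defining $\Lambda$ to these events yields $\Lambda\ge N^{-C_2}\Lambda_{\mathcal U}$ for some $C_2$. Since $\max\Phi>0$, the test rejects with probability tending to one. ∎

*Proof of Corollary 2.* Normalize $\operatorname{tr}\Sigma_2=d_2$. Under the null, $\hat\Sigma_1$ is an average, with bounded weights, of $Td_2$ independent Gaussian outer products. Its spectral error is $O_p(\{d_1/(Td_2)\}^{1/2})=O_p(N^{-1/2})$.

Under the alternative, $\sum_t\|\alpha\beta'x_{t-1}\|^2=O_p(\kappa T)$, so the error-correction term changes $\hat\Sigma_1$ by at most the same order. Bounding $\hat\Sigma_1^{-1}$ between multiples of $\Sigma_1^{-1}$ gives the same rate for $\hat\Sigma_2$.

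Let $X_t$ now denote the exactly whitened series. The test is applied to $M_1X_tM_2'$, where the singular values of $M_i=\hat\Sigma_i^{-1/2}\Sigma_i^{1/2}$ lie in $[1-\varepsilon,1+\varepsilon]$ with $\varepsilon=O_p(N^{-1/2})$.

Write the polar decomposition $M_i'b_i=\tilde b_iR_i$. Denote the first term of (2) by $a(c,b)$. Both nonnegative parts of (2), computed from the transformed data at $b$, are within factors $1\pm5\varepsilon$ of those computed from $X_t$ at $\tilde b$. Hence

$$(1+5\varepsilon)\ell(c,\tilde b)-10\varepsilon\,a(c,\tilde b)\le\hat\ell(c,b)\le(1-5\varepsilon)\ell(c,\tilde b)+10\varepsilon\,a(c,\tilde b).$$

A net over the two unit spheres and a chi-square tail bound give $\sup_{v_1,v_2}\sum_t(v_1'\Delta X_tv_2)^2=O_p(T+N)=O_p(T)$. Therefore $\sup a=O_p(N\log^3N)$.

If $b_i$ is Haar of rank $\rho$, the span of $\tilde b_i$ has density

$$\det(M_i'M_i)^{-\rho/2}\det\{\tilde b_i'(M_i'M_i)^{-1}\tilde b_i\}^{-d_i/2}$$

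with respect to the uniform law (Chikuse, 1990). This density is $\exp\{O(\varepsilon N\log N)\}$, and $\ell$ depends only on the spans. Jensen's inequality now gives

$$(1+5\varepsilon)\log\Lambda-O_p(N^{1/2}\log^3N)\le\log\hat\Lambda\le(1-5\varepsilon)\log\Lambda+O_p(N^{1/2}\log^3N).$$

Under the null, $\Lambda=O_p(1)$. Under the alternative, $\log\Lambda\ge N\max\Phi-o_p(N)$. Both claims follow. ∎

### B.5 Proof of Theorems 4 and 5

*Proof of Theorem 4.* Take $d_2=r_2=1$. Lemmas 1 to 4 and the interpolation do not use $\delta_2>0$.

In Lemma 5, use instead Lemma 1 of Luneau, Macris and Barbier (2020): for $v$ uniform on the unit sphere of $\mathbb R^n$, $n^{-1}I(v;\sqrt{\theta n}\,v+G)\to\frac12\log(1+\theta)$. The normalized divergence therefore tends to $\frac12\{\theta-\log(1+\theta)\}=\max_q\{\theta q/2-h(q)\}$. The rest of the proof is unchanged, with $q$ in place of $q_1q_2$.

For $\kappa_0=0$ and $q>0$, the derivative of $\tau g_0-h$ has the sign of $(\tau-2)\sqrt{1-q}-2$. This gives the stated maximizer. ∎

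*Proof of Theorem 5.* (a) We follow the Hermite calculation of Bandeira, Kunisky and Wein (2020). Let $\chi_\mu$ be the orthonormal Hermite polynomials in $z$. The supremum of $(\mathbb E_{\bar P}f-\mathbb E_{P_0}f)^2/\operatorname{Var}_{P_0}f$ equals $\sum_{1\le|\mu|\le D}(\mathbb E_{\bar P}\chi_\mu)^2$.

The mean $\mathbb E_{P_\beta}\chi_\mu$ vanishes for odd $|\mu|$, and otherwise is homogeneous of degree $|\mu|/2$ in $(s_j)$. Replace $s_j$ by $ts_j$ for small $t$, and apply Parseval's identity and (10). The terms with $|\mu|=2k$ sum to the $\mathbb E_\otimes$-mean of the coefficient of $t^{2k}$ in

$$\prod_j\det(I-t^2s_j^2RR')^{-1/2}=\exp\Big\{\sum_{l\ge1}\frac{t^{2l}}{2l}\operatorname{tr}\{(RR')^l\}\sum_js_j^{2l}\Big\}.$$

Lemma 1(a) gives $\sum_js_j^{2l}\le2\kappa T\,9^l$. The series is thus dominated coefficientwise by $(1-9t^2\|R\|_F^2)^{-\kappa T}$. The coefficient of $t^{2k}$ is at most $\{9(\kappa T+k)\|R\|_F^2\}^k/k!$, and by (13) its mean is at most $\{25r^2k(\kappa T+k)/d\}^k$. The sum over $1\le k\le D/2$ tends to zero.

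(b) Under $P_0$, $\sum_tx_tx_t'$ has the law of $\sum_j\lambda_j^{-1}G_jG_j'$, with $\lambda_j\le(j\pi/T)^2$ from (5) and $G_j$ IID $\mathcal N(0,I_d)$. The smallest singular value of a $4d\times d$ Gaussian matrix is $(1+o_p(1))\sqrt d$. Keeping the first $4d$ terms, we find $\lambda_{\min}\ge T^2/(32\pi^2d)>T^2/(400d)$ with probability tending to one.

Under the alternative, $\lambda_{\min}\le\sum_t\|\beta'x_t\|^2=O_p(T/\kappa)=o_p(T^2/d)$. ∎
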